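\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the $\frac{12}{7}$ approximation ratio for the discrete bamboo garden trimming problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the discrete Bamboo Garden Trimming problem (BGT), $n$ bamboos grow at daily rates $h(1)\geq\cdots\geq h(n)>0$, one bamboo is cut per day, and the largest height ever reached is to be minimized. Della Croce gave an algorithm with approximation ratio at most $\frac{32000}{16947}\approx 1.888$, the guarantee tending to $\frac{12}{7}$ as $\sum_j h(j)/h(1)$ grows. Van Ee then obtained $\frac{12}{7}$ on all instances. We prove the ratio $\frac{12}{7}$ on all instances, and with it both of Della Croce's guarantees, by an induction of a few lines. The algorithm differs from theirs: it repeatedly merges the two slowest bamboos and cuts the remaining ones in turn. The proof needs no rounding, no pinwheel density theorem and no computer search.
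\end{abstract}

{\bf Keywords:} Bamboo trimming, Periodic scheduling, Folding, Approximation.

\section{Introduction}

The Bamboo Garden Trimming (BGT) problem was introduced in \cite{GKLLMR17} as a model for servicing machines of unequal urgency. Bamboos $b_1,\dots,b_n$ start at height zero, and $b_j$ grows by $h(j)$ every day, where $h(1)\geq\cdots\geq h(n)>0$. In the discrete variant studied here, at most one bamboo is cut back to zero at the end of each day. The \emph{height} of a perpetual schedule is the supremum of the heights that the bamboos reach. We write $H^*$ for the optimal height, $H^A$ for the height obtained by an algorithm $A$, and $H=\sum_{j=1}^n h(j)$. A single bamboo is simply cut every day, so we assume $n\geq 2$.

In \cite{GKLLMR17}, rounding to powers of two gives approximation ratio $2$. In \cite{DC20}, Della Croce proposes an algorithm $PW''$ based on four classes of rounded rates. Its ratio is bounded by $\frac{12}{7}$ in the limit $H/h(1)\to\infty$ and, through seven further propositions, by $\frac{32000}{16947}$ in general. In \cite{vE21}, van Ee reaches $\frac{12}{7}$ on all instances by adapting a pinwheel scheduler of Chan and Chin. This is the simplest earlier proof that we know. It rounds the periods to two geometric scales, splits off a remainder from each scale, redistributes the remainders in four cases, and applies a scheduling theorem for periods that divide one another. Smaller ratios are also known: $\frac85+o(1)$ and $1+O(\sqrt{h(1)/H})$ in \cite{GJKLLMR24}, $\frac{10}{7}$ in \cite{HvS23}, $\frac43$ in \cite{K26} (with computer assistance) and $\frac97$ in \cite{M26}. Our aim is a simpler proof, not a smaller ratio.

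The one operation that we use, known as \emph{folding}, replaces the two slowest bamboos by a single one. It appears in \cite{GSW22}, and Huffman-like constructions of periodic schedules go back at least to \cite{BDP02}. Kawamura \cite[proof of Lemma 5]{K26} observed that folding does not increase the sum of all rates but the smallest. In \cite{K26} and \cite{FGOW26}, this fact reduces density bounds for pinwheel scheduling to a computer verification involving thousands of schedules. We claim neither the operation nor this fact. Our contribution is to observe that, for the ratio $\frac{12}{7}$, one may fold all the way down to three or two bamboos, and that cutting these in turn is then enough. Everything needed is proved below.

We compare with the same lower bound as \cite{DC20}. Its second term is from \cite{GKLLMR17}.

\begin{lemma}\label{lb}
If $n\geq2$, then $H^*\geq \max\{2h(1),H\}$.
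\end{lemma}

\begin{proof}
Take a schedule of finite height $M$. On some day it cuts $b_2$, and on the next day $b_1$ reaches at least $2h(1)$. Moreover, in the first $t$ days the garden grows by $tH$, of which at most $tM$ is cut and at most $nM$ is left standing. Hence $tH\leq (t+n)M$ for all $t$, so $H\leq M$.
\end{proof}

\section{Main result}

A \emph{periodic schedule} gives each bamboo a pair of integers $(o,p)$ with $1\leq o\leq p$ and cuts it on days $o,o+p,o+2p,\dots$, no day being used twice. A bamboo of rate $g$ then has maximum height $pg$. Consider a garden with rates $g_1\geq\cdots\geq g_k$.

\begin{description}
\item[Round robin] gives the $i$th bamboo the pair $(i,k)$. Its height is $kg_1$.
\item[Folding] replaces the two slowest bamboos, of rates $g_{k-1}$ and $g_k$, by one bamboo of rate $2g_{k-1}$.
\item[Unfolding] turns a periodic schedule of the folded garden into one of the original garden. If the new bamboo has the pair $(o,p)$, the two old ones take its days alternately, that is, they get $(o,2p)$ and $(o+p,2p)$. The height of the schedule is unchanged, since $2p\,g_k\leq 2p\,g_{k-1}=p\,(2g_{k-1})$.
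\end{description}

\begin{algorithm}[H]
\caption{$F$}
\begin{algorithmic}[1]
\State Let $G_n$ be the input garden. For $k=n,\dots,3$, fold $G_k$ to obtain $G_{k-1}$.
\State Let $z_k$ be the height of round robin on $G_k$. Choose $k\in\{2,\dots,n\}$ with $z_k$ smallest.
\State Unfold round robin on $G_k$ back to $G_n$ and return the $n$ pairs.
\end{algorithmic}
\end{algorithm}

Thus $H^F=\min_k z_k$. With a priority queue, $F$ takes $O(n\log n)$ comparisons and arithmetic operations. No rate or period is doubled more than $n$ times, so the running time is polynomial for rational rates.

Table \ref{ex} shows a run on five bamboos. The algorithm chooses $k=3$, and unfolding gives $b_1,\dots,b_5$ the pairs $(1,3)$, $(3,3)$, $(2,6)$, $(5,12)$, $(11,12)$, with height $12$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$k$ & $5$ & $4$ & $3$ & $2$\\ \hline
rates of $G_k$ & $4,3,2,1,1$ & $4,3,2,2$ & $4,4,3$ & $8,4$\\ \hline
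$z_k$ & $20$ & $16$ & $12$ & $16$\\ \hline
\end{tabular}
\caption{Algorithm $F$ on a garden with five bamboos}
\label{ex}
\end{table}

\begin{prop}\label{main}
If $n\geq2$, then $H^F\leq\max\{2h(1),\frac{12}{7}H\}$.
\end{prop}

\begin{proof}
Scale the rates so that the right-hand side equals $12$. Then $h(1)\leq6$ and $H\leq7$. Suppose that $z_k>12$ for all $k$. We show, for $k=n,\dots,2$, that the rates $g_1\geq\cdots\geq g_k$ of $G_k$ satisfy
\begin{equation}\label{inv}
g_1\leq 6\qquad\text{and}\qquad g_1+\cdots+g_{k-1}\leq 7 .
\end{equation}
This is clear for $k=n$. Assume it for some $k\geq3$. If $k\geq4$, then $g_{k-1}\leq\frac73$. If $k=3$, then $g_1=\frac{z_3}{3}>4$, so $g_{k-1}=g_2<3$. Either way, the new rate $2g_{k-1}$ is below $6$. The rates of $G_{k-1}$ add up to
\[
g_1+\cdots+g_{k-2}+2g_{k-1}\leq 7+g_{k-1},
\]
and the smallest of them is at least $g_{k-1}$, so the others add up to at most $7$. Hence (\ref{inv}) holds for $G_{k-1}$. For $G_2$ it gives $z_2\leq12$, a contradiction.
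\end{proof}

\begin{coro}\label{cor}
On every discrete BGT instance with $n\geq2$, Algorithm $F$ returns a periodic schedule with
\[
\frac{H^F}{H^*}\leq\frac{12}{7}<\frac{32000}{16947}.
\]
\end{coro}

\begin{proof}
Combine Proposition \ref{main} with Lemma \ref{lb}.
\end{proof}

This completes the proof: $F$ meets both the general and the limiting guarantee of \cite{DC20}, with no assumption on $H/h(1)$.

\bigskip
The rest of this section is a supplement for the reader interested in $PW''$ itself. We show that the value returned by its pseudocode in \cite{DC20} can also be bounded directly.

That value is as follows. Normalize $h(1)=1$. Let $s$ be the number of rates in $(\frac12,\frac23]$ and, if $s\geq1$, let $x$ be the largest of them. Round each of the other rates up to the nearest number of the form $2^{-i}$ or $\frac23 2^{-i}$, which multiplies it by at most $\frac32$. Let $W$ be the sum of these rounded rates, leaving out $b_1$. The pseudocode adds the integer parts of its four class totals to the ceiling of the sum of their fractional parts, which gives the ceiling of the overall total. It therefore returns $z=\min\{z(a),z(b)\}$, where
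\[
z(a)=\lceil 1+s+W\rceil,\qquad z(b)=2x\left\lceil 1+\tfrac s2+W\right\rceil,
\]
and $z(b)=+\infty$ if $s=0$.

\begin{prop}\label{pw}
If $n\geq2$ and $h(1)=1$, then $z\leq\frac{12H+2}{7}$. Consequently,
\[
\frac{z}{H^*}\leq\frac{12}{7}+\frac{2}{7\max\{2,H\}}\leq\frac{13}{7}<\frac{32000}{16947}.
\]
\end{prop}

\begin{proof}
If $s=0$, then $z<2+\frac32(H-1)\leq\frac{12H+2}{7}$, because $H\geq1$. Let $s\geq1$. Then $H\geq 1+x+\frac{s-1}{2}+\frac23W>\frac32$. In particular $\frac{12H+2}{7}>\frac83$, so we may assume $z\geq\frac83\geq4x$. Adding $z<2+s+W$ and $\frac{z}{2x}<2+\frac s2+W$ gives
\[
z+\frac{z}{2x}<4+\frac{3s}{2}+2W\leq 3H+\frac52-3x .
\]
After rearranging,
\[
\frac74 z<3H+\frac12-(2-3x)\Bigl(\frac{z}{4x}-1\Bigr)\leq 3H+\frac12 .
\]
This is the first claim, and Lemma \ref{lb} gives the second.
\end{proof}

\begin{rem}\normalfont
Proposition \ref{pw} bounds only the number $z$, which is not always the height of a schedule. The rates $1,\frac12,\frac13,\frac18$ give $z=2$. A schedule of height $2$ that cuts $b_4$ on a day $t>4$ must cut $b_1$ on days $t\pm1$, hence $b_2$ on days $t\pm2$, hence $b_1$ on days $t\pm3$, and then $b_3$ reaches $\frac83$. (The case analysis of \cite{DC20} allows height $3$ for this instance.) Corollary \ref{cor} concerns an actual schedule and does not depend on Proposition \ref{pw}.
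\end{rem}

\section{Conclusions}

The ratio $\frac{12}{7}$ for discrete BGT follows from the two inequalities (\ref{inv}). The proof uses only $z_2$ and $z_3$, and the constant comes from the identity $\frac13+\frac14=\frac7{12}$.

No algorithm can improve the coefficient $\frac{12}{7}$ in Proposition \ref{main}, as van Ee's instance with rates $4,3,\epsilon$ shows \cite{vE21}. To stay below height $12$, a schedule must cut $b_1$ on both sides of any cut of $b_3$ after the first day, and then $b_2$ reaches $12$. It would be interesting to know whether a stronger lower bound, together with a few more final schedules, yields one of the smaller ratios of \cite{HvS23,K26,M26} by a comparably short argument.

\begin{thebibliography}{99}

\bibitem{BDP02}
A.~Bar-Noy, V.~Dreizin and B.~Patt-Shamir.
Efficient periodic scheduling by trees.
In \emph{Proc.\ IEEE INFOCOM}, 2002.

\bibitem{DC20}
F.~Della Croce.
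An enhanced pinwheel algorithm for the bamboo garden trimming problem.
arXiv:2003.12460, 2020.

\bibitem{vE21}
M.~van Ee.
A 12/7-approximation algorithm for the discrete Bamboo Garden Trimming problem.
\emph{Operations Research Letters}, 49(5):645--649, 2021. arXiv:2004.11731.

\bibitem{FGOW26}
H.~Fujiwara, G.~Gutowski, K.~Ouchi and A.~Wolff.
A simple computer-assisted proof of sharp density bounds for real-period pinwheel scheduling.
arXiv:2611.10624, 2026.

\bibitem{GJKLLMR24}
L.~G\c{a}sieniec, T.~Jurdzi\'nski, R.~Klasing, C.~Levcopoulos, A.~Lingas, J.~Min and T.~Radzik.
Perpetual maintenance of machines with different urgency requirements.
\emph{Journal of Computer and System Sciences}, 139:103476, 2024.

\bibitem{GKLLMR17}
L.~G\c{a}sieniec, R.~Klasing, C.~Levcopoulos, A.~Lingas, J.~Min and T.~Radzik.
Bamboo garden trimming problem (perpetual maintenance of machines with different attendance urgency factors).
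In \emph{Proc.\ SOFSEM}, LNCS 10139, 229--240, 2017.

\bibitem{GSW22}
L.~G\c{a}sieniec, B.~Smith and S.~Wild.
Towards the 5/6-density conjecture of pinwheel scheduling.
In \emph{Proc.\ ALENEX}, 91--103, 2022.

\bibitem{HvS23}
F.~H\"ohne and R.~van Stee.
A 10/7-approximation for discrete bamboo garden trimming and continuous trimming on star graphs.
In \emph{Proc.\ APPROX/RANDOM}, LIPIcs 275, Article 16, 2023.

\bibitem{K26}
A.~Kawamura.
Proof of the density threshold conjecture for pinwheel scheduling.
\emph{Proceedings of the National Academy of Sciences}, 123(32):e2530214123, 2026. arXiv:2606.27104. Preliminary version in \emph{Proc.\ STOC}, 1816--1819, 2024.

\bibitem{M26}
A.~Mishra.
An optimal density bound for discretized point patrolling.
In \emph{Proc.\ SODA}, 2846--2875, 2026. arXiv:2510.22060.

\end{thebibliography}

\end{document}
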